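\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\madd}{\mu^{\mathrm{add}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\enspace}
\title{Fair Majorities and Multicolorings of\\Generalized Kneser Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
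\begin{document}
\maketitle

\begin{abstract}
Two prescribed groups, with $q$ agents in total, divide indivisible goods
into bundles whose sizes differ by at most one. We ask by what margin
the agents who find the allocation envy-free up to one good (EF1) can
be made to outnumber those who do not. For monotone valuations we prove
that the guaranteed margin is $\Omega(\sqrt q)$ and $O(\sqrt{q\ln q})$.
If $c$ goods may be removed and $\ln q\le c\le\sqrt q$, it is
$\Theta(c\sqrt q)$. For additive valuations and large $q$, the EF1
margin lies between $q^{4/7}/\ln^9q$ and $O(q^{2/3})$. Additivity
therefore improves the guarantee by a power of $q$.

The monotone bounds determine the exponent in the second term of the
multichromatic numbers of generalized Kneser graphs. For fixed $r\ge2$
and $n$ at least a sufficiently large constant times $t$, the $t$-fold
chromatic number of $\KG(2n,n,r)$ is $2t+t^{1/2+o(1)}$, whereas the
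box-complex index certifies only $2t+O(r)$. The monotone construction
bends random hyperplanes away from the points where too many of them
meet. The additive lower bound converts a shortage of satisfied agents
into approximate linear dependence among their valuations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider indivisible goods to be shared out between two prescribed
nonempty groups, with $q$ agents altogether. Each agent values her
group's bundle by her own monotone valuation. She \emph{accepts} an
allocation as EF$c$ if deleting at most $c$ goods from the other bundle
removes her envy, and otherwise she \emph{rejects} it. An allocation is
\emph{balanced} if the two bundle sizes differ by at most one.
Alipour and Jafari \cite{AJ} proved that five agents always have a
balanced allocation which all of them accept as EF1, and that six need
not. A larger population may have to settle the matter by a vote.

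The \emph{margin} of an allocation is the number of agents who accept it
minus the number who reject it. Let $\mu_c(q)$ be the largest margin
that a balanced allocation is guaranteed to reach, over all splits of
$q$ agents, all numbers of goods and all monotone valuations. Define
$\madd_c(q)$ in the same way for additive valuations. Throughout,
$\gamma$ and $C$ denote positive absolute constants, which may change
between occurrences.

\begin{theorem}[Monotone valuations]\label{thm:monotone}
For $q\ge2$ and $1\le c\le\sqrt q$,
\[
        \gamma c\sqrt q\le\mu_c(q)\le C\sqrt{c(c+\ln q)\,q}.
\]
The upper bound holds for every split, with $0/1$-valued valuations.
In particular, $\mu_c(q)=\Theta(c\sqrt q)$ when $\ln q\le c\le\sqrt q$.
\end{theorem}

\begin{theorem}[Additive valuations]\label{thm:additive}
For all sufficiently large $q$,
\[
             \frac{q^{4/7}}{\ln^9q}\le\madd_1(q)\le Cq^{2/3}.
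\]
The upper bound holds for every split, with binary additive valuations.
\end{theorem}

Thus $\madd_1(q)/\mu_1(q)\ge q^{1/14-o(1)}$. The closest earlier result
is due to Segal-Halevi and Suksompong
\cite[Theorem~4.2 and Proposition~3.4]{SS}. Without a balance
requirement, they make half of each group accept, and show that no
larger constant fraction is possible for fixed $c$. Their fraction is
the same for binary, additive and monotone valuations. We count the
whole population, and find that additive and monotone valuations part
company in the second term. We know of no earlier margin that grows
with $q$ for fixed $c$.

\paragraph{The chromatic results.}
Let $G_{n,r}=\KG(2n,n,r)$. Its vertices are the $n$-subsets of $[2n]$,
and two of them are adjacent if they share fewer than $r$ points.
A \emph{$t$-fold coloring} gives each vertex $t$ colors, with disjoint
sets of colors on adjacent vertices. The least number of colors needed
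is $\chi_t$. Kyropoulou, Suksompong, and Voudouris \cite{KSV} linked
unanimous acceptance to $\chi_1$, and \cite{AJ} develops this link.
Margins correspond to $\chi_t$ in the same way.

\begin{theorem}\label{thm:chromatic}
For $2\le r\le\sqrt t$ and $n\ge Ct$,
\[
 2t+\gamma r\sqrt t\le\chi_t(G_{n,r})\le2t+C\sqrt{r(r+\ln t)\,t}.
\]
\end{theorem}

Ordinary Kneser graphs behave differently. Stahl \cite{Stahl} showed
that $\chi_t(\KG(2k+d,k))=2t+d$ for $t\le k$; see \cite{HX} for later
work. He also proved $\chi_{t+1}\ge\chi_t+2$ for graphs with an edge,
so the six-color theorem of \cite{AJ} gives $\chi_t(G_{n,2})\ge2t+4$.
The standard topological bound is $2t$ plus the $\mathbb Z_2$-index of
the box complex, and this index is at most $4r-5$ for $n\ge2r-1$
\cite[Theorem~1.3]{AJ}. At $r=2$ the bound misses one color when
$t=1$. By Theorem~\ref{thm:chromatic}, it misses at least of order
$\sqrt t$ colors when $t$ is large and $n\ge Ct$.

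The natural color classes in $G_{n,r}$ are the \emph{Frankl families}
\[
       \cF_r(T)=\{A:\ |A\cap T|-|A^c\cap T|\ge r\},\qquad T\subseteq[2n].
\]
One of them is a largest independent set \cite{AK}, and the six- and
fourteen-colorings in \cite{AJ} use nothing else. For multicolorings
of $G_{n,2}$ they are not optimal.

\begin{corollary}\label{cor:frankl}
Let $t$ be sufficiently large and $n\ge2$. A $t$-fold coloring of
$G_{n,2}$ in which every color class lies in some $\cF_2(T)$ uses at
least $2t+t^{4/7}/\ln^9t$ colors.
\end{corollary}

\paragraph{Linear and nonlinear discrepancy.}
Write $Q_N=\{-1,1\}^N$, with Hamming distance $d$. Any $q$ odd
$1$-Lipschitz functions on $Q_N$ can be made $O(\sqrt{q\ln q})$
simultaneously \cite{HMMS,DF}, which is close to the optimal order
$\sqrt q$ for linear functions. The two classes differ polynomially
when we fix the error and count the functions that meet it.

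\begin{theorem}\label{thm:discrepancy}
Let $q$ be sufficiently large.
\begin{enumerate}
\item[(a)] For any $N$ and $a_1,\dots,a_q\in[-1,1]^N$, some $x\in Q_N$
has $|\ip{a_i}x|\le1$ for at least $q^{4/7}/\ln^9q$ indices $i$.
\item[(b)] There are odd $1$-Lipschitz functions
$g_1,\dots,g_q:Q_q\to\R$ such that every $x$ has $|g_i(x)|\le1$ for at
most $C\sqrt{q\ln q}$ indices $i$.
\end{enumerate}
\end{theorem}

For (b), start with random linear functions. They have crowded points,
where many are small, but we show that no chain of crowded points joins
a vertex to its antipode. This allows us to give the crowded points
consistent signs and to push every function away from zero there.
For (a), divide the coordinates into two halves. A function vanishes
when its two partial sums cancel. If few can cancel at once, a mild
conditioning concentrates many partial sums, which forces the $a_i$
close to a subspace. A partial coloring then halves the problem in a
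bounded number of steps.

\paragraph{Related perspectives.}
Our lower bound for monotone valuations starts from the Borsuk--Ulam
step of \cite{HMMS,DF}. The exclusion of chains is in the spirit of
overlap gap arguments \cite{GS,GKPX}, which use the disconnectedness
of a random solution set to rule out algorithms. Here it is used to
remove the solutions. The intersection lemma of
Section~\ref{ss:intersection} adapts the halving idea of Yannakakis's
clique versus independent set protocol \cite{Yannakakis}, with a greedy
conditioning like that in spread approximations \cite{KZ}. Two
neighboring problems are to bisect every set of a family using few
colorings \cite{BMMP}, and to find a cube edge missed by all of a
given family of hyperplanes \cite{Xie}.

\paragraph{Open problems.}
We leave two gaps. For fixed $c$, the bounds in
Theorem~\ref{thm:monotone} differ by a factor of order $\sqrt{\ln q}$.
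Is the lower bound the truth? The additive exponent is located only
between $4/7$ and $2/3$. Is it $2/3$? Our proof of
Theorem~\ref{thm:additive} also gives no efficient way to find the
allocation.

\paragraph{Reading the paper.}
Section~\ref{sec:fair} translates between allocations, colorings and the
cube. Sections~\ref{sec:monotone} and~\ref{sec:additive} prove the
theorems, each from one structural statement. Those statements are
proved in Sections~\ref{sec:chains} and~\ref{sec:rank}.
Appendix~\ref{sec:signs} contains the estimates for random signs.

\section{Majorities and the multichromatic threshold}\label{sec:fair}

We may assume that there are $2n$ goods, since adding or removing a
worthless good changes no agent's verdict. A balanced allocation is
then named by the $n$-set $A$ that the first group receives.
If $n\le c$, everyone accepts. Otherwise we use the following fact,
which for $c=1$ goes back to \cite{KSV}.

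\begin{lemma}[{\cite[Lemma~2.2]{AJ}}]\label{lem:rejection}
Let $n>c\ge1$. The balanced allocations rejected by a monotone agent
form an independent set of $G_{n,c+1}$. Conversely, each independent set
is the rejection family of a monotone $0/1$-valued agent, who may be
placed in either group.
\end{lemma}

\begin{proposition}[The threshold]\label{prop:threshold}
Let $n>c\ge1$ and $t\ge1$, and fix a split of $q$ agents. Every monotone
profile on $2n$ goods has a balanced allocation with fewer than $t$
rejections if and only if $q<\chi_t(G_{n,c+1})$.
\end{proposition}
\begin{proof}
If every allocation has $t$ rejections, the names of $t$ rejecting
agents give a $t$-fold coloring. Given a $t$-fold coloring with at most
$q$ colors, realize its classes as rejection families.
\end{proof}

\paragraph{Allocations on the cube.}
Arrange the goods in $n$ ordered pairs. For $x\in Q_n$, let $A_x$ contain
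the first good of pair $j$ if $x_j=1$, and the second if $x_j=-1$.
Then $A_{-x}=A_x^c$ and $|A_x\cap A_{-y}|=d(x,y)$.
Call an odd function $s:Q_N\to\{-1,0,1\}$ a \emph{$c$-separator} if
$s(x)s(y)=-1$ implies $d(x,y)>c$.

For agent $i$, put $s_i(x)=-1$ if she rejects $A_x$, put $s_i(x)=1$ if
she rejects $A_{-x}$, and put $s_i(x)=0$ if she accepts both. By
Lemma~\ref{lem:rejection}, $s_i$ is a well-defined $c$-separator.
An agent with $s_i(x)\ne0$ accepts exactly one of the two allocations,
so
\begin{equation}\label{eq:margin}
 \text{one of }A_x,\ A_{-x}\text{ has margin at least }
 \#\{i:s_i(x)=0\}.
\end{equation}

\paragraph{Binary additive agents.}
A second-group agent who counts the goods in $T$ rejects exactly
$\cF_{c+1}(T)$. Since $|A|=|A^c|$, a first-group agent who counts the
goods outside $T$ rejects the same family. So every Frankl family can
be realized additively in either group.

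\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:additive}]
Let $p=\lfloor q/2\rfloor$ and $n=\lceil q^{2/3}\rceil$. Choose
$T_1,\dots,T_p\subseteq[2n]$ independently and uniformly, and realize
the $2p$ families $\cF_2(T_i)$ and $\cF_2(T_i^c)$. Any remaining agent
has the zero valuation. An allocation $A$ lies in one of the two
families indexed by $i$ unless $|A\cap T_i|-|A^c\cap T_i|\in[-1,1]$.
This difference is a centered binomial variable with $2n$ trials, so
the exception has probability at most $3/\sqrt n$. The number $L(A)$ of
exceptional indices thus satisfies $\E2^{L(A)}\le e^{3p/\sqrt n}$.
There are fewer than $4^n$ allocations, so for some choice
$L(A)=O(n+p/\sqrt n)=O(q^{2/3})$ for all $A$. The margin of $A$ is at
most $2L(A)+1$.
\end{proof}

\section{The square-root law}\label{sec:monotone}

We show that many separators must vanish at a common point, and then
construct separators for which this bound is nearly attained.

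\subsection{Many separators meet}

\begin{proposition}\label{prop:lower}
Let $1\le c\le\sqrt q$. For any $q$ $c$-separators on $Q_N$, there is
a point at which at least $\gamma c\sqrt q$ of them vanish.
\end{proposition}
\begin{proof}
The multilinear extensions of the separators are odd. They have a common
zero $\xi\in[-1,1]^N$ with at most $q$ coordinates in $(-1,1)$; compare
\cite[Lemma~9]{HMMS}. For $N\le q$ take the origin. For $N>q$ apply
the Borsuk--Ulam theorem to the $q$-skeleton of the cube, which is
$(q-1)$-connected \cite[Section~5.3]{Matousek}.

Let $x,y$ be independent random vertices, each with independent
coordinates and mean $\xi$. Fix a separator $s$ and put
$\zeta=\PP(s(x)=0)$. Since $\E s(x)=0$,
\[
                \PP(s(x)=1,\ s(y)=-1)=(1-\zeta)^2/4.
\]
Let $F$ be the smallest face containing $x$ and $y$. Its dimension is
at most $q$, and conditionally on $F$ each of $x,y$ is uniform on its
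vertices. If $\alpha(F)$ is the smaller of the densities of $\{s=1\}$
and $\{s=-1\}$ in $F$, it follows that $\E\alpha(F)\ge(1-\zeta)^2/4$.

By Harper's theorem \cite{Harper}, a set $S$ containing at most half
the vertices of a cube of dimension at most $q$ has at least
$\gamma|S|/\sqrt q$ outside neighbors. Start with the two sets above,
and $c$ times enlarge the smaller one by its neighbors in $F$. Their
distance was greater than $c$, so they stay disjoint. Each step adds
new zeros of $s$, of density at least $\gamma\alpha(F)/\sqrt q$. Hence
$\zeta\ge\gamma cq^{-1/2}(1-\zeta)^2/4$. As $c\le\sqrt q$, this gives
$\zeta\ge\gamma c/\sqrt q$ with a smaller constant. Sum over the
separators.
\end{proof}

\subsection{Removing the crowded points}

\begin{proposition}\label{prop:upper}
For integers $N,w\ge1$, there are odd $1$-Lipschitz functions
$g_1,\dots,g_N:Q_N\to\R$ such that, for every $x$,
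\[
              \#\{i:|g_i(x)|\le w\}\le C\sqrt{w(w+\ln N)\,N}.
\]
\end{proposition}

The statement is trivial if $N$ is bounded or $w>\sqrt N$, so assume
otherwise. Let $m$ be the power of two with
\begin{equation}\label{eq:m}
 \tfrac12\sqrt{N/(w\ln N)}<m\le\sqrt{N/(w\ln N)},
 \qquad\text{and put }D=wm.
\end{equation}
Then $m>4$. A \emph{chain} is a finite sequence in $Q_N$ whose
consecutive terms have distance at most $D$. The next lemma is proved
in Section~\ref{sec:chains}.

\begin{lemma}[No antipodal chain]\label{lem:chain}
There are $a_1,\dots,a_N\in[-\frac12,\frac12]^N$ and a number
$Z_0=O(N/m+w\sqrt N)$ for which the set
\[
        B=\bigl\{x\in Q_N:\ \#\{i:|\ip{a_i}x|\le w\}>Z_0\bigr\}
\]
contains no chain from a point to its antipode.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We have $B=-B$, and no chain component of $B$ is its own negative.
Take one component from each opposite pair. Their union $B^+$ and its
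negative $B^-$ partition $B$ and have distance greater than $D$. Put
\[
 h(x)=\bigl(D/2-d(x,B^+)\bigr)_+-\bigl(D/2-d(x,B^-)\bigr)_+,
\]
with $h=0$ if $B$ is empty. This function is odd, and $|h|=D/2$ on $B$.
It is $1$-Lipschitz: the two terms have disjoint supports, and if
$h(x)>0>h(y)$ then $h(x)-h(y)=D-d(x,B^+)-d(y,B^-)\le d(x,y)$.

Let $\theta_i=iD/(4N)$, and define
\[
 g_i(x)=\operatorname{median}
        \bigl\{h(x)-\theta_i,\ \ip{a_i}x,\ h(x)+\theta_i\bigr\}.
\]
Each $g_i$ is odd and $1$-Lipschitz. On $B$ we have
$|g_i|\ge D/4>w$ for every $i$. At a point outside $B$, the inequality
$|g_i|\le w$ requires one of the three listed numbers to lie in $[-w,w]$.
For $\ip{a_i}x$ this happens at most $Z_0$ times. For each of the other
two it happens at most $8wN/D+1$ times, by the spacing of the
$\theta_i$. The total is $O(N/m+w\sqrt N)$, as required.
\end{proof}

The case $w=1$ is Theorem~\ref{thm:discrepancy}(b).

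\subsection{Finishing the monotone and chromatic theorems}
Proposition~\ref{prop:lower} and \eqref{eq:margin} give the lower bound
in Theorem~\ref{thm:monotone}. For Theorem~\ref{thm:chromatic} put
$c=r-1$ and $q=\chi_t(G_{n,r})\ge t$. By
Proposition~\ref{prop:threshold}, some instance has all margins at most
$q-2t$. Hence $q-2t\ge\gamma c\sqrt q\ge\gamma r\sqrt t/2$.

For the upper bounds, apply Proposition~\ref{prop:upper} with $w=c$,
and let $Z(N)$ be its bound. Suppose $n\ge N$ and $n>c$. For an $n$-set
$A$, let $x^A\in Q_N$ record which of the first $N$ goods lie in $A$.
If $|A\cap A'|\le c$, then $d(x^A,-x^{A'})\le2c$, and so
$|g_i(x^A)+g_i(x^{A'})|\le2c$. Therefore the $2N$ families
\[
              \{A:g_i(x^A)>c\},\qquad\{A:g_i(x^A)<-c\}
\]
are independent in $G_{n,c+1}$. They cover each vertex at least
$N-Z(N)$ times.

With $N=\lfloor q/2\rfloor$, Lemma~\ref{lem:rejection} turns these
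families into an instance with all margins at most $2Z(N)+1$. This
completes Theorem~\ref{thm:monotone}. For Theorem~\ref{thm:chromatic},
take $N=t+\lceil C_1\sqrt{c(c+\ln t)t}\,\rceil$. Then $N=O(C_1t)$, so
\[
          Z(N)=O\bigl(\sqrt{C_1\ln C_1}\bigr)\sqrt{c(c+\ln t)t}.
\]
This is at most $N-t$ if the constant $C_1$ is large, and then
$\chi_t(G_{n,r})\le2N$.

\section{The additive lower bound}\label{sec:additive}

\subsection{Settled rows}
Let $a\in\R^N$ have $\|a\|_\infty=1$. Say that $x\in Q_N$
\emph{settles} $a$ if, for some $j$ with $|a_j|>1/2$, the number
$\ip ax$ lies in the closed interval between $0$ and $a_jx_j$.

\begin{theorem}\label{thm:settle}
Let $q$ be sufficiently large. If each row of a real $q\times N$ matrix
has maximum modulus one, then some $x\in Q_N$ settles at least
$q^{4/7}/\ln^9q$ rows.
\end{theorem}

Rescaling the nonzero rows gives Theorem~\ref{thm:discrepancy}(a).
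For an additive agent, let $a_j$ be her value for the first good of
pair $j$ minus her value for the second. If $a=0$, she accepts every
$A_x$, and we replace $a$ by any nonzero row. Otherwise rescale her
valuation so that $\|a\|_\infty=1$. Her values for $A_x$ and $A_{-x}$
differ by $\ip ax$. If $x$ settles $a$ through $j$, then the better
bundle contains a good of pair $j$ worth at least this difference.
She thus accepts both allocations as EF1, and \eqref{eq:margin} gives
the lower bound in Theorem~\ref{thm:additive}.

Corollary~\ref{cor:frankl} follows as well. Given such a coloring with
$q\ge t$ colors, realize its Frankl families by additive agents. All
margins are at most $q-2t$, so $q-2t\ge q^{4/7}/\ln^9q\ge t^{4/7}/\ln^9t$.

\subsection{The low-rank statement}\label{ss:setup}
We first reduce the number of columns. Reserve for each row a column
where its entry has modulus one. Suppose that the number $N'$ of other
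columns satisfies $2^{N'-1}>(4N'+1)^q$. Two distinct even-sized sets of
these columns then have sums in the same cube of side $1/2$. Their
difference is a signed sum of at least two columns, with entries in
$[-\frac12,\frac12]$. Replace those columns by this sum. Signs for the
new matrix give signs for the old one with the same row sums. They
settle at least the same rows, because every entry of modulus greater
than $1/2$ is in an original column. After repeating, $N=O(q\ln q)$.

Fix the parameters
\[
 \lambda=\ln q,\quad Z=\lfloor q^{4/7}/\lambda^9\rfloor,\quad
 R=q^{3/7},\quad\rho=R/\lambda^2,
\]
and suppose for a contradiction that
\begin{equation}\label{eq:few}
                \text{no sign vector settles more than $Z$ rows.}
\end{equation}
A face of the cube has a set $T$ of free columns and fixed signs
elsewhere. On this face, row $a_i$ has \emph{offset}
$b_i=\sum_{j\notin T}a_{ij}x_j$ and \emph{variance}
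$V_i=\sum_{j\in T}a_{ij}^2$.

\begin{proposition}[Low rank]\label{prop:rank}
Assume \eqref{eq:few}. Consider a face and a nonempty set $I$ of rows
with $V_i\ge R^2$ and $|b_i|\le R/100$. There is a subspace
$W\subseteq\R^T$ of dimension at most $|T|/\lambda^2$ such that
$\dist(a_i|_T,W)\le\rho$ for all but at most $q/\lambda^2$ rows of $I$.
\end{proposition}

Here and below, $\dist$ and $\|\cdot\|$ are Euclidean. The proposition
is proved in Section~\ref{sec:rank}.

\subsection{Finishing the additive theorem}
We pass to smaller and smaller faces, retiring rows as we go. We keep
the following invariant after the first round: every unretired row has
$V_i\ge R^2/3$ and $|b_i|\le R/100$. Initially all columns are free and
all offsets are zero. A round has three steps.

\step{Step 1 (small variance).}
Retire the rows with $V_i<R^2$. By Corollary~\ref{cor:pivot}, a uniform
vertex of the face settles each of them with probability at least
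$\gamma/R$. By \eqref{eq:few}, there are $O(ZR)=O(q/\lambda^9)$ such
rows. Stop if no row remains. Otherwise $|T|\ge R^2$.

\step{Step 2 (low rank).}
Apply Proposition~\ref{prop:rank} and retire its exceptional rows.
For the others write $a_i|_T=w_i+r_i$, where $w_i$ is the orthogonal
projection onto $W$ and $\|r_i\|\le\rho$.

\step{Step 3 (a partial coloring).}
We use Beck's pigeonhole method \cite{Beck}. By Lemma~\ref{lem:split},
$T$ has a partition into two sides, each carrying at least a third of
every remaining row's variance. Let $T'$ be the larger side, and regard
$\{-1,1\}^{T'}$ as a subset of $\R^T$.

By Hoeffding's inequality, at least half of these vectors satisfy
$|\ip{r_i}x|\le2\rho\sqrt\lambda$ for all $i$. Their projections onto
$W$ have norm at most $q$, so they are covered by
$(3q^2)^{\dim W}=e^{O(|T|/\lambda)}$ balls of radius $1/q$. Some ball
receives at least $2^{0.9|T'|}$ vectors. This exceeds the size of a
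Hamming ball of radius $|T'|/4$, so two of them, $x$ and $x'$, differ
in more than $|T'|/4$ places. The vector $z=(x-x')/2$ has entries in
$\{-1,0,1\}$, its support has at least $|T|/8$ elements, and
\[
        |\ip{a_i|_T}z|\le\|w_i\|/q+2\rho\sqrt\lambda\le3R/\lambda^{3/2}.
\]
Fix the columns in the support of $z$ to their signs in $z$.

\smallskip
Each round shrinks $T$ by a factor of at most $7/8$, so there are
$O(\lambda)$ rounds. The offsets therefore remain $O(R/\sqrt\lambda)$.
The side other than $T'$ is untouched, so the variances remain at least
$R^2/3$. This proves the invariant. When the process stops, all $q$
rows are retired. But each round retires $O(q/\lambda^2)$ rows, for a
total of $O(q/\lambda)$. This contradiction proves
Theorem~\ref{thm:settle}.

\section{Crowded points do not connect antipodes}\label{sec:chains}

We prove Lemma~\ref{lem:chain}, with $m=2^k$ and $D$ as in
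\eqref{eq:m}. A chain may be exponentially long, so a union bound over
chains is unavailable. We extract from it $m$ points that are cheap to
describe and robustly linearly independent.

\subsection{A subsequence of every chain}
For $1\le j\le m$, let $2^{\nu(j)}$ be the largest power of two dividing
$j$, and put
\[
             \Delta_j=3^{\nu(j)-k}N/32,\qquad R_j=2\Delta_j+8D.
\]
For $1\le s\le k$, exactly $2^{s-1}$ indices have $\nu(j)=k-s$. Thus
$\sum_j\Delta_j\le N/16$. Since $mD\le N/\ln N$, also
$\sum_jR_j\le N/4$.

For a sequence $y_0,\dots,y_m\in Q_N$, write
$W_j=\spn(y_0,\dots,y_j)$. Call the sequence \emph{admissible} if
\begin{align}
 \dist(y_j,W_{j-1})^2&\le R_j&&(1\le j\le m),\label{eq:near}\\
 \dist(y_l,W_j)&\ge\frac{\sqrt N}{10}\Bigl(\frac{l-j}m\Bigr)^{4/5}
                          &&(0\le j<l\le m).\label{eq:far}
\end{align}

\begin{lemma}\label{lem:select}
Every chain from a point to its antipode has an admissible subsequence.
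There are at most $e^{CN}$ admissible sequences.
\end{lemma}
\begin{proof}
Let $y_0$ be the first point. Cut the chain at its first point at
distance at least $N/3$ from $y_0$. All remaining points have distance
at most $N/2$ from $y_0$. Given $y_0,\dots,y_{j-1}$, let $y_j$ be the
earliest term such that it and all later terms have squared distance
at least $\Delta_j$ from $W_{j-1}$.

\step{Step 1 (the selection does not stop).}
Let $S_j$ be the set of coordinates where some $y_1,\dots,y_j$ differs
from $y_0$. We show by induction that $y_j$ exists and that
$|S_j|\le R_1+\dots+R_j\le N/4$. Suppose that a term $x$ differs from
$y_0$ in $u$ of the $N'=N-|S_{j-1}|$ coordinates outside $S_{j-1}$.
On those coordinates, every vector of $W_{j-1}$ is a multiple of $y_0$.
Since $u\le N/2$ and $N'\ge3N/4$,
\begin{equation}\label{eq:fresh}
            \dist(x,W_{j-1})^2\ge4u(N'-u)/N'\ge u.
\end{equation}
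The last term has $u\ge N/12>\Delta_j$, so $y_j$ exists. It comes after
$y_{j-1}$, which lies in $W_{j-1}$. The term just before $y_j$ is within
$\sqrt{\Delta_j}$ of $W_{j-1}$, and a step has Euclidean length at most
$2\sqrt D$. This gives \eqref{eq:near}, and then \eqref{eq:fresh} gives
$|S_j|\le|S_{j-1}|+R_j$.

\step{Step 2 (independence).}
For $j<l$, some $p\in(j,l]$ has $\nu(p)\ge\log_2(l-j)-1$. The term
$y_l$ does not precede $y_p$, and $W_j\subseteq W_{p-1}$. Hence
\[
 \dist(y_l,W_j)^2\ge\Delta_p\ge\frac N{96}\Bigl(\frac{l-j}m\Bigr)^{\log_23}.
\]
As $\log_23<8/5$, this implies \eqref{eq:far}.

\step{Step 3 (counting).}
Given $W_{j-1}$, cover its ball of radius $\sqrt N$ by at most
$(3\sqrt N)^m$ unit balls. Two choices of $y_j$ that satisfy
\eqref{eq:near} and project into the same ball have Hamming distance at
most $(\sqrt{R_j}+1)^2\le4R_j$. So there are at most
$(3\sqrt N)^m(eN/4R_j)^{4R_j}$ choices of $y_j$. The logarithm of the
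number of sequences is therefore at most
\[
 N+m^2\ln(3\sqrt N)+32mD\ln N+8\sum_j\Delta_j\ln(N/\Delta_j).
\]
The middle terms are $O(N)$ by \eqref{eq:m}. The last is
$O\bigl(N\sum_{s\ge0}(s+1)(2/3)^s\bigr)=O(N)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
Condition \eqref{eq:far} is a form of local nondeterminism
\cite{Berman}, and we use the moment calculation familiar from local
times. Fix an admissible sequence, let $a$ be uniform in
$[-\frac12,\frac12]^N$, and let $L$ count the $j\ge1$ with
$|\ip a{y_j}|\le w$.

Ball's theorem \cite{Ball} bounds the volume of a central section of
this cube, of codimension $p$, by $2^{p/2}$. By Brunn's theorem the same
holds for parallel sections. So the projection of $a$ onto a
$p$-dimensional subspace has density at most $2^{p/2}$. For
$0=j_0<j_1<\dots<j_p\le m$, the parallelepiped spanned by
$y_{j_1},\dots,y_{j_p}$ has volume at least
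$\prod_s\dist(y_{j_s},W_{j_{s-1}})$. Therefore
\[
 \PP\bigl(|\ip a{y_{j_s}}|\le w\text{ for }1\le s\le p\bigr)
 \le\prod_{s=1}^p\frac{30w}{\sqrt N}\Bigl(\frac m{j_s-j_{s-1}}\Bigr)^{4/5}.
\]
Sum over the gaps, using $\sum_{h\le m}(m/h)^{4/5}\le5m$. With
$K=1+150wm/\sqrt N$, we obtain $\E\binom Lp\le K^p$ for all $p$, and so
$\E(1+1/(2K))^L\le2$.

Now choose $a_1,\dots,a_N$ independently. The probability that the
corresponding counts $L$ add up to more than $C_1KN$ is at most
$2^Ne^{-C_1N/4}$. If $C_1$ is a large constant, then by
Lemma~\ref{lem:select} there is a choice for which this happens for no
admissible sequence. Put $Z_0=C_1KN/m=O(N/m+w\sqrt N)$. Every admissible
sequence then has a point outside $B$, and so does every chain between
antipodes.\qed

\section{From few settled rows to low rank}\label{sec:rank}

\subsection{Random sets with small intersections}\label{ss:intersection}
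Let $X,Y$ be independent random subsets of a set $U$, and fix
$0<\tau\le1$. For an event $E$ of positive probability determined by
$X$, call $e\in U$ \emph{heavy} if $\PP(e\in X\mid E)\ge\tau$. The
\emph{heavy mass} of $E$ is the sum of these conditional probabilities
over the heavy elements. Use the same terms for events determined by $Y$.

\begin{lemma}[Intersections]\label{lem:intersection}
Let $u\ge\max(2,|U|)$ and $L=1+\log_2u$. Suppose that $|X\cap Y|\le z$
always, and that $\PP(e\in X),\PP(e\in Y)<\tau$ for all $e$. If every
event determined by $X$ or by $Y$, of probability at least
$u^{-(2z+2)L}$, has heavy mass at most $m$, then
\[
                    \E|X\cap Y|\le L(\tau m+2/u).
\]
\end{lemma}
\begin{proof}
We prove the following for integers $0\le s\le L$. Let $E,F$ be events
determined by $X,Y$ respectively, each of probability at least
$u^{-(2z+2)(L-s)}$. Let $U'$ have fewer than $2^s$ elements, none heavy
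for $E$ or $F$. Then
\[
          \E\bigl[\,|X\cap Y\cap U'|\bigm|E\cap F\,\bigr]\le s(\tau m+2/u).
\]
The case $s=0$ is trivial, and $s=\lfloor L\rfloor$ gives the lemma.

Call $e\in U'$ \emph{active} for an event if its conditional probability
lies in $[u^{-2},\tau)$. Take subevents $E'\subseteq E$ and
$F'\subseteq F$ of relative probability at least $u^{-2}$. While some
$e$ is active for both, intersect them with $\{e\in X\}$ and
$\{e\in Y\}$ respectively. The chosen elements are distinct and lie in
$X\cap Y$ on an event of positive probability. So there are at most $z$
steps. At the end the two active sets are disjoint, and one has fewer
than $2^{s-1}$ elements. We have found a \emph{piece} of $E'$ or $F'$
with fewer than $2^{s-1}$ active elements and with probability at least
$u^{-2z-2}$ relative to $E$ or $F$.

Start with $E'=E$ and $F'=F$, and repeatedly remove a piece from one of
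them. Eventually one remainder has relative probability below $u^{-2}$.
By symmetry, say it is the remainder of $E$. It contributes at most
$1/u$ to the expectation. Condition now on a piece of $E$ and on the
whole of $F$. Elements of $U'$ heavy for the piece contribute at most
$\tau m$, since they are not heavy for $F$. Elements of conditional
probability below $u^{-2}$ contribute at most $1/u$. The active elements
contribute at most $(s-1)(\tau m+2/u)$ by induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}
Keep the notation of Section~\ref{ss:setup}, and put
\[
       k=\lfloor q^{4/7}/\lambda^6\rfloor,\qquad\tau=q^{-1/7},\qquad
       m_0=\frac q{\tau\lambda^4\sqrt{|T|}}.
\]
Note that $\sqrt k/\rho\le\tau/\lambda$. It suffices to prove the
following claim.
\begin{quote}
If $|I|\ge q/\lambda^2$, some subspace of dimension less than $k$ is
within distance $\rho$ of $a_i|_T$ for at least $m_0$ rows of $I$.
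\end{quote}
Indeed, remove these rows and repeat until fewer than $q/\lambda^2$
remain. The sum of the subspaces has dimension at most
$kq/m_0\le R\sqrt{|T|}/\lambda^2\le|T|/\lambda^2$, since $|T|\ge R^2$.

To prove the claim, split $T=T_1\sqcup T_2$ by Lemma~\ref{lem:split},
and give the free columns independent uniform signs.

\step{Step 1 (two random sets).}
For $i\in I$, choose a pivot $j$ of $a_i$ for $T$, as defined before
Corollary~\ref{cor:pivot}. The \emph{main} side of this row is the side
containing $j$, or $T_1$ if $j\notin T$. The other side is \emph{minor}.
Then $j$ is also a pivot for the main side. Let $S_i$ and $S_i'$ be the
row's sums over its main and minor sides. Its \emph{window} is
\[
     \{y\in\R:\ b_i+S_i+y\text{ lies between $0$ and }a_{ij}x_j\}.
\]
This is a closed interval with length in $(\frac12,1]$, determined by
the signs on the main side. The row is settled if $S_i'$ lies in it.

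Partition $\R$ into half-open cells of length $1/2$. For each cell
visited by $S_i'$, cut its closure at a conditional median of $S_i'$
into two closed parts, which share that median. Let $U$ consist of the
triples (row, cell, left or right part). Then $|U|\le q^4$. The minor
side \emph{selects} a triple if $S_i'$ lies in the cell and in the part.
The main side selects it if the part is contained in the window. Let
$X$ and $Y$ be the sets selected by $T_1$ and $T_2$, over all rows.
They are independent and have three properties.
\begin{enumerate}
\item[(i)] Each contains at most eight triples from any row.
\item[(ii)] Selecting a given triple confines that side's row sum to a
fixed interval of length two.
\item[(iii)] $|X\cap Y|\le2Z$.
\end{enumerate}
For (i), a window meets at most four closed cells. For (ii), the window
must contain the median. For (iii), the minor side selects at most two
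triples per row, and a common triple settles the row.

Each side has variance at least $R^2/3$ in each row. By (ii) and the
one-dimensional case of Lemma~\ref{lem:smallball}, a side selects a
given triple with probability $O(1/R)<\tau$.

\step{Step 2 (the expected intersection).}
A window containing the median of a cell is longer than the cell, so
it contains one of the two parts. Thus row $i$ contributes at least
\[
     \tfrac12\sum_{\text{cells}}\PP(S_i'\in\text{cell})\,
                  \PP(\text{its median lies in the window})
\]
to $\E|X\cap Y|$. Rescaling Lemma~\ref{lem:interval} shows that
$|S_i'|\le\sqrt{V_i}/100$ with probability at least $\gamma$. If a cell
meets this range, its median $y$ has
$|b_i+y|\le\sqrt{V_i}/50+1/2\le\frac14\sqrt{V_i/3}$.
Corollary~\ref{cor:pivot}, applied to the main side, puts $y$ in the
window with probability at least $\gamma/\sqrt{V_i}$. Since
$V_i\le|T|$, we obtain $\E|X\cap Y|\ge\gamma|I|/\sqrt{|T|}$.

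Apply Lemma~\ref{lem:intersection} with $u=q^4$ and $z=2Z$. Its
probability threshold is $e^{-O(Z\lambda^2)}\ge e^{-k}$. Hence some
event $E$ with $\PP(E)\ge e^{-k}$, determined say by $X$, has heavy mass
\[
        m\ge\frac{\gamma|I|}{\tau\lambda\sqrt{|T|}}\ge32m_0\ge16.
\]
Let $\cH$ be its set of heavy triples. Then $|\cH|\le m/\tau$.
By (i), $|X|\le8q$, so conditionally on $E$ we have
$|X\cap\cH|\ge m/2$ with probability at least $m/(16q)\ge1/q$.

\step{Step 3 (counting independent rows).}
Suppose that the claim fails. Call a sequence of $k$ triples from $\cH$
\emph{free} if each of its rows, restricted to $T$, has distance greater
than $\rho$ from the span of the earlier ones. At each position this
excludes fewer than $m_0\le m/32$ rows, hence at most $m/4$ triples of
$X$. If $|X\cap\cH|\ge m/2$, then $X$ contains at least $(m/4)^k$ free
sequences. So the expected number of free sequences in $X$ is at least
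$e^{-k}q^{-1}(m/4)^k$.

On the other hand, let $J$ be the set of rows of a free sequence.
Their Gram determinant on $T$ is at least $\rho^{2k}$. In the notation
of Lemma~\ref{lem:split},
\[
 \det M_{J,T}\ge(\rho^2/k)^k,\qquad\text{so}\qquad
 \det M_{J,T_1}\ge\bigl(\rho^2/(Ck\lambda)\bigr)^k.
\]
Apply Lemma~\ref{lem:smallball} to the columns in $T_1$, restricted to
$J$ and divided by $\sqrt k$. By (ii), the sequence lies in $X$ with
probability at most $(C\sqrt{k\lambda}/\rho)^k\le(C\tau/\sqrt\lambda)^k$.
There are at most $(m/\tau)^k$ sequences. Consequently
\[
              e^{-k}q^{-1}(m/4)^k\le\bigl(Cm/\sqrt\lambda\bigr)^k.
\]
Since $q\le e^k$, this is false for large $q$. The claim follows.\qed

\appendix
\section{Estimates for random signs}\label{sec:signs}

In this appendix the random signs $x_j$ are independent and uniform.

\subsection{Hitting a short interval}

\begin{lemma}\label{lem:interval}
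Let $|a_j|\le1$, $V=\sum_ja_j^2$ and $|b|\le\sqrt V/2$. Then
$\PP(|b+\sum_ja_jx_j|\le1)\ge\gamma/(1+\sqrt V)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard normal density at $5/2$, and
$p=\lceil2/\varphi\rceil$. Order the coefficients by decreasing modulus,
adding zeros if necessary. Put $\Sigma=|a_1|+\dots+|a_p|$, and let $S$
be the sum of the terms after the first $p$, with variance $\sigma^2$.
Changing signs one at a time moves the sum of the first $p$ terms from
$-\Sigma$ to $\Sigma$ in steps of at most two. So the desired probability
is at least $2^{-p}\,\PP(|b+S|\le\Sigma+1)$.

Since $|b|\le(\Sigma+\sigma)/2$, the last event contains an event
$|b'+S|\le\Lambda$ with $|b'|\le\sigma/2$ and $\Lambda=\Sigma/2+1$.
If $\Lambda\ge2\sigma$, Chebyshev's inequality gives it probability at
least $5/9$. Otherwise the Berry--Esseen theorem, with error at most
$|a_p|/\sigma$ at each endpoint, gives at least
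$(2\Lambda\varphi-2|a_p|)/\sigma$. This is at least $2\varphi/\sigma$,
because $2\Lambda\ge p|a_p|+2$.
\end{proof}

Let $\|a\|_\infty=1$ and let $T$ be a set of columns. If some entry in
$T$ has modulus greater than $1/2$, a \emph{pivot} of $a$ for $T$ is a
column of largest modulus in $T$. Otherwise it is any column of modulus
one, which then lies outside $T$.

\begin{corollary}\label{cor:pivot}
Let $j$ be a pivot for $T$ and $V=\sum_{l\in T}a_l^2$. Choose the signs
in $T$ at random and fix the others. Suppose that $V\ge4$ and
$|b|\le\sqrt V/4$, or that $j\in T$ and $b=0$. Then
$b+\sum_{l\in T}a_lx_l$ lies between $0$ and $a_jx_j$ with probability
at least $\gamma/(1+\sqrt V)$.
\end{corollary}
\begin{proof}
If $j\in T$, put $S=b+\sum_{l\in T\setminus\{j\}}a_lx_l$. It suffices
that $|S|\le|a_j|$ and that $a_jx_j$ have the sign opposite to $S$.
Apply Lemma~\ref{lem:interval} to $S/|a_j|$, noting that
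$|b|\le\frac12(V-a_j^2)^{1/2}$. If $j\notin T$, the target is a fixed
interval of length one centered at $\pm1/2$, and all entries in $T$ have
modulus at most $1/2$. Apply the lemma to the doubled sum, noting that
$2|b|+1\le\sqrt V$.
\end{proof}

\subsection{A determinant bound}
The next estimate is of Hal\'asz type \cite{Halasz}. We prove the form
that we need.

\begin{lemma}\label{lem:smallball}
Let $v_1,\dots,v_N\in\R^k$ have norm at most one. For every $y\in\R^k$,
\[
 \PP\Bigl(\bigl\|\textstyle\sum_jx_jv_j-y\bigr\|\le1\Bigr)
 \le C^k\det\bigl(\mathrm{Id}+\sum_jv_jv_j^\top\bigr)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Discard zero vectors, and append the standard basis with new random
signs. Now $M=\sum_jv_jv_j^\top$ is the matrix in the statement, and the
event puts the new sum $S$ within $2\sqrt k$ of $y$. For a standard
Gaussian vector $\xi$, its probability is at most
\[
 e^{2k}\,\E e^{-\|S-y\|^2/2}\le e^{2k}\,\E\prod_j|\cos\ip\xi{v_j}|.
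\]
Give each basis $P$ among the $v_j$ the weight
$\pi_P=\det(v_P)^2/\det M$. The weights sum to one by the Cauchy--Binet
formula. Put $c_j=\sum_{P\ni j}\pi_P\in(0,1]$, so that $\sum_jc_j=k$.
The weighted arithmetic--geometric mean inequality gives
\[
 \prod_j|\cos\ip\xi{v_j}|\le\sum_P\pi_P\prod_{j\in P}|\cos\ip\xi{v_j}|^{1/c_j}.
\]
If $\eta$ is Gaussian with any mean and standard deviation
$0<\delta\le1$, its density modulo $\pi$ is at most $C/\delta$. Since
$\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, it follows that
$\E|\cos\eta|^{1/c}\le C\sqrt c/\delta$. Expose the variables
$\ip\xi{v_j}$, $j\in P$, in order. Their conditional standard deviations
are at most one and have product $|\det v_P|$. The expectation is
therefore at most
\[
 C^k\sum_P\frac{\pi_P\prod_{j\in P}\sqrt{c_j}}{|\det v_P|}
 =\frac{C^k}{\sqrt{\det M}}\sum_P\Bigl(\pi_P\prod_{j\in P}c_j\Bigr)^{1/2}
 \le\frac{C^k}{\sqrt{\det M}}\Bigl(\frac{k^k}{k!}\Bigr)^{1/2},
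\]
by Cauchy--Schwarz. Finally, $k^k/k!\le e^k$.
\end{proof}

\subsection{Splitting the columns}
The proof below uses online leverage scores, as in \cite{CMP}.

\begin{lemma}\label{lem:split}
Let $q$ be sufficiently large, $k\ge1$ and $|T|\le q^2$. Consider at most
$q$ rows $a_i\in[-1,1]^T$, each with $\|a_i\|^2\ge\sqrt q$. For a set $J$
of $k$ rows and $S\subseteq T$, put
\[
      M_{J,S}=\mathrm{Id}+\sum_{j\in S}v_jv_j^\top,\qquad
      v_j=(a_{ij})_{i\in J}/\sqrt k.
\]
There is a partition $T=T_1\sqcup T_2$ such that, for $s=1,2$, every row
has $\|a_i|_{T_s}\|^2\ge\|a_i\|^2/3$, and every $J$ has
$\det M_{J,T_s}\ge(C\ln q)^{-k}\det M_{J,T}$.
\end{lemma}
\begin{proof}
Assign the columns to the two sides independently and uniformly, in
order. By Hoeffding's inequality, the first condition fails with
probability at most $2qe^{-\sqrt q/18}$.

Fix $J$ and omit it from the notation. Let $S(j)$ be the part of $T_1$
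preceding $j$, and put $\ell_j=v_j^\top M_{S(j)}^{-1}v_j\in[0,1]$.
Adding $j$ to $T_1$ multiplies the determinant by $1+\ell_j$. Hence
\[
 \sum_{j\in T_1}\ell_j\le2\ln\det M_{T_1}\le2k\ln(1+q^2).
\]
The number $\ell_j$ is known before $j$ is assigned, and
$(e^{\ell/2}+e^{-2\ell})/2\le1$ on $[0,1]$. Therefore
\[
 \E\exp\Bigl(\tfrac12\sum_{j\in T_2}\ell_j-2\sum_{j\in T_1}\ell_j\Bigr)\le1.
\]
Except with probability $q^{-2k}$, it follows that
$\sum_{j\in T_2}\ell_j=O(k\ln q)$. Since $M_{T_1}\succeq M_{S(j)}$,
\[
        \tr(M_{T_1}^{-1}M_T)\le k+\sum_{j\in T_2}\ell_j=O(k\ln q).
\]
The arithmetic--geometric mean inequality for the eigenvalues gives
$\det M_T\le(C\ln q)^k\det M_{T_1}$. A union bound over both sides and
at most $q^k$ sets $J$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AK} R.~Ahlswede and L.~H. Khachatrian, The complete intersection
theorem for systems of finite sets, \emph{European J. Combin.} 18 (1997).
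\bibitem{AJ} S.~Alipour and A.~Jafari, Balanced fair division and
generalized Kneser graphs, arXiv:2611.04486.
\bibitem{BMMP} N.~Balachandran, R.~Mathew, T.~K. Mishra, and S.~P. Pal,
Bisecting and $D$-secting families for set systems, arXiv:1604.01482.
\bibitem{Ball} K.~Ball, Volumes of sections of cubes and related
problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture
Notes in Math. 1376, Springer, 1989.
\bibitem{Beck} J.~Beck, Roth's estimate of the discrepancy of integer
sequences is nearly sharp, \emph{Combinatorica} 1 (1981).
\bibitem{Berman} S.~M. Berman, Local nondeterminism and local times of
Gaussian processes, \emph{Indiana Univ. Math. J.} 23 (1973).
\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki, Online row
sampling, \emph{APPROX/RANDOM}, 2016.
\bibitem{DF} M.~Dupr\'e la Tour and K.~Fujii, Discrepancy and fair
division for non-additive valuations, arXiv:2509.16802.
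\bibitem{GKPX} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, W.~Perkins, and
C.~Xu, Geometric barriers for stable and online algorithms for
discrepancy minimization, arXiv:2302.06485.
\bibitem{GS} D.~Gamarnik and M.~Sudan, Limits of local algorithms over
sparse random graphs, \emph{Ann. Probab.} 45 (2017).
\bibitem{Halasz} G.~Hal\'asz, Estimates for the concentration function of
combinatorial number theory and probability, \emph{Period. Math.
Hungar.} 8 (1977).
\bibitem{Harper} L.~H. Harper, Optimal numberings and isoperimetric
problems on graphs, \emph{J. Combin. Theory} 1 (1966).
\bibitem{HX} J.~van den Heuvel and X.~Xu, Multi-colouring of Kneser
graphs: notes on Stahl's conjecture, arXiv:2407.05730.
\bibitem{HMMS} A.~Hollender, P.~Manurangsi, R.~Meka, and W.~Suksompong,
Discrepancy beyond additive functions with applications to fair
division, arXiv:2509.09252.
\bibitem{KZ} A.~Kupavskii and D.~Zakharov, Spread approximations for
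forbidden intersections problems, arXiv:2203.13379.
\bibitem{KSV} M.~Kyropoulou, W.~Suksompong, and A.~A. Voudouris, Almost
envy-freeness in group resource allocation, \emph{Theoret. Comput. Sci.}
841 (2020).
\bibitem{Matousek} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam
Theorem}, Springer, 2003.
\bibitem{SS} E.~Segal-Halevi and W.~Suksompong, Democratic fair
allocation of indivisible goods, \emph{Artificial Intelligence} 277
(2019); arXiv:1709.02564.
\bibitem{Stahl} S.~Stahl, $n$-Tuple colorings and associated graphs,
\emph{J. Combin. Theory Ser. B} 20 (1976).
\bibitem{Xie} X.~Xie, Slicing the hypercube requires $n^{1-o(1)}$
hyperplanes, arXiv:2612.14138.
\bibitem{Yannakakis} M.~Yannakakis, Expressing combinatorial optimization
problems by linear programs, \emph{J. Comput. System Sci.} 43 (1991).
\end{thebibliography}

\end{document}
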